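# Efficient Learners Cannot Meet the Covering Number Bound at Any Constant $L_\infty L_1$ Margin Below One, Unless NP ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Balcan and Berlind used covering numbers to show that $L_\infty L_1$ margins can bring the number of labels needed to learn a linear separator in $\mathbb R^d$ far below $d$. Their example has margin exactly one. We prove that, unless NP ⊆ P/poly, efficient learners cannot always obtain these savings at any smaller constant margin. Even when four classifiers approximate all large margin separators, a polynomial time learner that knows the distribution needs more than $d^{1-\beta}$ labels in the worst case, for every fixed $\beta>0$. Unless NP has quasi-polynomial size circuits, this remains true at margin $1-O(\log\log d/\log d)$.

We then allow the covered separators to violate the margin on an $\eta$ fraction of the data. Fix the accuracy, and let the target have average margin $1-\epsilon$ for a small constant $\epsilon$. If the Unique Games Conjecture also holds, the lower bound persists for $\eta$ of order $\epsilon$. For $\eta$ of order $\sqrt\epsilon$, a semidefinite program meets the covering number bound.

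## 1 INTRODUCTION

A margin assumption can save labels in two ways. It can limit the capacity of a hypothesis class, or it can leave few hypotheses that are compatible with the unlabeled data. We study the second effect for the $L_\infty L_1$ margin of a separator $x\mapsto\operatorname{sign}(w\cdot x)$ under a distribution $D$,

$$\gamma_{\infty,1}(D,w)=\inf_{x\sim D}\frac{|w\cdot x|}{\|w\|_\infty\|x\|_1}.$$

When $x\in\{0,1\}^d$ and $w\in\{-1,1\}^d$, margin $\gamma$ means that at least a $(1+\gamma)/2$ fraction of the features present in each example vote the same way.

Balcan and Berlind (2014) showed that for $1<p<\infty$, a constant $L_qL_p$ margin permits efficient learning from a number of labels independent of $d$. For $p=1$ the margin alone guarantees nothing of the kind. Their separation between $p=1$ and $p>1$ instead uses a distribution on which the large margin separators have a small covering number. That distribution has margin one, and the learner behind the covering number bound is an exhaustive search. Can the bound be met efficiently once a few features in each example are allowed to dissent? Does it help if the margin tends to one? If not, how much must the bound be relaxed?

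We answer the first question negatively, assuming NP ⊄ P/poly. In one case of our result, at least 99% of the features in every example agree with its label. Up to error 0.01, there are only four separators of margin even 0.01, so a constant number of labels suffices. Yet a polynomial time learner needs more than $d^{0.99}$ labels in the worst case to reach error 0.49. This holds even if it knows $D$, chooses which examples to have labeled, and outputs an arbitrary classifier. The bound is nearly optimal, because linear programming learns any separator to constant error from $O(d)$ labels.

We next show that the obstruction survives as the margin tends to one. It holds at margin $1-(\log d)^{-c}$ for some $c>0$ under the same assumption. It holds at margin $1-O(\log\log d/\log d)$ unless NP has quasi-polynomial size circuits.

Finally, we enlarge the covered class to include separators that violate the margin with probability at most $\eta$, which we call the *tolerance*. Fix the accuracy and consider targets of average margin $1-\epsilon$, with $\epsilon$ small. Assuming the Unique Games Conjecture as well, the lower bound holds with tolerance $\Omega(\epsilon)$. With tolerance $O(\sqrt\epsilon)$, we give an efficient learner that meets the covering number bound. Under the Small-Set Expansion Hypothesis and P ≠ NP, the square root is necessary for learners that, like ours, compute their sample size from $D$.

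### Related Work

The covering number bound is due to Benedek and Itai (1991). Balcan and Blum (2010) developed its semi-supervised form, including the tolerance. Blum and Balcan (2007) noted that margin one is easy and posed the "two-sided majority with margins" problem. Balcan and Berlind (2014) observed that a modified form of that problem is an $L_\infty L_1$ margin assumption. Our results concern this margin assumption and do not address the original formulation.

Gaps between statistical and efficient sample complexity are known under cryptographic and average-case assumptions (Decatur et al., 2000; Daniely et al., 2013), and for semi-supervised learners in an oracle model (Dughmi and Pour, 2026). The closest result is that of Blanc et al. (2025), who obtain such gaps from NP-hardness for concept classes built for the purpose. Their reduction enumerates the labels, so a polynomial lower bound on labels requires an exponential hardness assumption. We encode the hard problem in the unlabeled distribution. This gives a nearly linear bound for linear separators from superpolynomial circuit hardness alone. The last step of our reduction combines the minimax argument used by Impagliazzo (1995) with the self-reduction of Selman (1979).

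Finding a large margin separator without labels is known to be hard for Euclidean margins (Karnin et al., 2012). Our first gadget follows the list-decoding approach to promise constraint satisfaction (Austrin et al., 2017; Brakensiek and Guruswami, 2021), which treats Boolean assignments and constraints of constant size. It also uses Nisan's (1991) argument about disjoint sensitive blocks. To approach margin $1-1/\log d$, we replace the long code by a much smaller family of sets. The gadget resembles min-max $s$–$t$ cut (Charikar et al., 2017), which Kalhan et al. (2019) proved hard to approximate within any factor below two.

Our second gadget uses the influence decoding of Khot et al. (2007). Our learner combines the rounding of Goemans and Williamson (1995) with regression in a subspace computed from unlabeled data, as in Belkin and Niyogi (2004).

## 2 PRELIMINARIES

All distributions have finite support in $\mathbb R^d\setminus\{0\}$. We set $\operatorname{sign}(0)=1$, and a target $w^*\in[-1,1]^d$ labels $x$ by $\operatorname{sign}(w^*\cdot x)$. For a set $A$ of coordinates, $\mathbf 1_A$ is its indicator vector and $w(A)=w\cdot\mathbf 1_A$. Define

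$$W(\gamma,\eta)=\Big\{w\in[-1,1]^d:\ \Pr_{x\sim D}\big[\,|w\cdot x|<\gamma\|x\|_1\big]\le\eta\Big\}.$$

The *average margin* of $w\in[-1,1]^d$ is $\mathbb E\,[\,|w\cdot x|/\|x\|_1]$. It is at least $\gamma-\eta$ on $W(\gamma,\eta)$.

Let $d_D(w,v)$ be the probability that $w$ and $v$ label $x\sim D$ differently. The covering number $\mathcal N(\alpha,W,D)$ is the least number of closed $d_D$-balls of radius $\alpha$, centered in $W$, that cover $W$. Given $D$ and unlimited time, $O(\alpha^{-1}\ln(\mathcal N/\alpha))$ random labeled examples suffice to learn any target in $W$ to expected error $O(\alpha)$ (Benedek and Itai, 1991).

A *learner* is a randomized algorithm that receives the full table of $D$, adaptively requests labels of points in the support, and then predicts a label for every point in the support. Its running time is measured against the size of the table. Lower bounds in this model apply to supervised, semi-supervised and pool-based active learning.

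At margin one, each example fixes the relative signs of the weights on its features. One free sign remains for each connected component of features, and one label from the component reveals it. Efficient learning is therefore easy in this case.

### 2.1 Label Cover

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$, an alphabet $\Sigma$ with $|\Sigma|\ge2$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. An assignment $\ell:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. The *value* is the largest fraction of edges that can be satisfied.

**Theorem 1** (Raz, 1998; Moshkovitz and Raz, 2010)**.** *Let $0<\zeta<1/2$, possibly depending on $n$. A Boolean formula of length $n$ can be mapped to a Label Cover instance whose value is 1 if the formula is satisfiable and at most $\zeta$ otherwise. This can be done in either of two ways:*

1. *with $|\Sigma|\le(1/\zeta)^{O(1)}$, in time $n^{O(\log(1/\zeta))}$;*
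2. *with $|\Sigma|\le2^{(1/\zeta)^{O(1)}}$, in time $n^{O(1)}2^{(1/\zeta)^{O(1)}}$.*

The Unique Games Conjecture (Khot, 2002) asserts that for each constant $\zeta>0$ there is such a reduction running in polynomial time, with a constant alphabet and bijections $\pi_e$, if value 1 is relaxed to value at least $1-\zeta$. We use the conjecture only in Section 4.

## 3 LABEL COMPLEXITY LOWER BOUND

The proof has two parts. We first turn a certain kind of gadget into a hard learning problem, and then we build such a gadget from Label Cover. Throughout Sections 3 and 4, $\alpha,\beta\in(0,1/2)$ are arbitrary constants.

**Definition.** A *gadget* is a distribution on nonnegative vectors, together with two disjoint sets of coordinates $S^+$ and $S^-$ of equal size, called its terminals. With $W$ defined by this distribution, the gadget is

- *$(\gamma,\delta)$-open* if some $\pm1$ vector in $W(\gamma,\delta)$ equals $1$ on $S^+$ and $-1$ on $S^-$;
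- *$(\gamma_0,\eta_0)$-closed* if every $w\in W(\gamma_0,\eta_0)$ has $\operatorname{sign}w(S^+)=\operatorname{sign}w(S^-)$.

**Lemma 1.** *Let $0<\gamma_0\le\gamma$, $\eta=\alpha^2\eta_0/8$ and $0\le\delta\le\eta$. Suppose formulas of length $n$ can be mapped in time $t\ge n$ to gadgets with at most $s$ coordinates and a common terminal size. Suppose satisfiable formulas give $(\gamma,\delta)$-open gadgets and the others give $(\gamma_0,\eta_0)$-closed gadgets. Put $N=\lceil(8s/\alpha)^{1/\beta}\rceil$. Then there is a family of pairs $(D,w^*)$, with $N\le d\le2sN$, such that:*

1. *$w^*\in\{-1,1\}^d\cap W(\gamma,\delta)$ and $\mathcal N(\alpha,W(\gamma_0,\eta),D)\le4$.*
2. *If a learner runs in time $t'$, requests at most $d^{1-\beta}$ labels, and has expected error at most $1/2-\alpha$ throughout the family, then satisfiability at length $n$ has circuits of size $\operatorname{poly}(t,t',N)$.*

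*Proof.* Call $(\varphi^+,\varphi^-)$ a *valid pair* if both formulas have length $n$ and exactly one is satisfiable. Its *answer* is the superscript of the satisfiable formula.

Given $N$ valid pairs, create disjoint sets of coordinates $P,Q,O_1,\dots,O_N$, each of the terminal size. Attach the gadget of $\varphi_i^-$ with terminals $P,O_i$, and the gadget of $\varphi_i^+$ with terminals $O_i,Q$. All other gadget coordinates are private to their gadget. With probability $1-\alpha/2$, the distribution $D$ returns $\mathbf 1_{O_i}$ for a uniform $i$. Otherwise it samples from a uniformly chosen gadget.

The closed gadget of index $i$ joins $O_i$ to $P$ if the answer is $+$, and to $Q$ otherwise. For $\sigma,\tau\in\{-1,1\}$, define $w^{\sigma,\tau}$ to be $\sigma$ on $P$, $\tau$ on $Q$, and constant on each closed gadget. On each open gadget, use a constant vector if the terminals agree, and otherwise a fixed witness of openness or its negative. Constant sign vectors have margin one on nonnegative examples, so

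$$w^{\sigma,\tau}\in W(\gamma,\delta)\subseteq W(\gamma_0,\eta).$$

The target is $w^*=w^{1,-1}$. It labels $\mathbf 1_{O_i}$ with the answer of pair $i$.

Now let $w\in W(\gamma_0,\eta)$, and set $\sigma=\operatorname{sign}w(P)$ and $\tau=\operatorname{sign}w(Q)$. Each gadget has mass $\alpha/(4N)$. Hence at most $\alpha N/2$ gadgets have conditional violation probability greater than $\eta_0$. For every index $i$ whose closed gadget is not among these, $w$ and $w^{\sigma,\tau}$ agree on $\mathbf 1_{O_i}$. Thus $d_D(w,w^{\sigma,\tau})\le\alpha/2+\alpha/2$, which proves part 1.

For part 2, let $\nu$ be any distribution on valid pairs. Draw the $N$ pairs independently from $\nu$, and draw an independent uniform index $i$. The learner mislabels $\mathbf 1_{O_i}$ with probability at most

$$\frac{1/2-\alpha}{1-\alpha/2}\le\frac12-\frac{3\alpha}4.$$

Say that an example *touches* $i$ if it uses $O_i$ or a private coordinate of one of the two gadgets of index $i$. Each example touches at most one index, and $d^{1-\beta}\le2sN^{1-\beta}\le\alpha N/4$. So the learner requests an example touching $i$ with probability at most $\alpha/4$.

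The labels of all other examples can be computed from the target on $P$, $Q$ and the other $N-1$ indices, which does not depend on pair $i$. We can therefore place an input pair at index $i$ and simulate the learner, giving up if a request touches $i$. This finds the answer with probability at least $1/2+\alpha/2$. Fix the best choice of $i$, of the random bits, and of the other pairs with their target values. The result is a circuit of size $\operatorname{poly}(t,t',N)$ with at least this success probability under $\nu$.

Since $\nu$ was arbitrary, the minimax theorem gives a distribution on such circuits that succeeds with probability at least $1/2+\alpha/2$ on every valid pair. There are $2^{O(n)}$ pairs. By Hoeffding's inequality, some majority of $O(n/\alpha^2)$ circuits is correct on all of them.

To decide satisfiability, apply this majority to the two restrictions of a formula on its next variable, padded to length $n$, and keep the restriction it selects. A satisfiable formula stays satisfiable at each step. Evaluating the final assignment completes the test. □

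The next lemma supplies the gadget. Its number of coordinates is $|\Sigma|^{O(r)}$ per edge, which is what later allows the margin to approach one.

**Lemma 2.** *Let $r\ge3$ be an integer, $0<\gamma_0<1$, and $K=\max\{r,\lceil1/\gamma_0\rceil\}$. From a Label Cover instance one can build a gadget with $0/1$ examples, terminals of size $K$, and at most $K|E||\Sigma|^{O(r)}$ coordinates. The time is polynomial in $M|E|$, where $M=K|\Sigma|^{O(r^2)}$. The gadget is $(1-2/r,0)$-open if the value is 1, and $(\gamma_0,1/(2M))$-closed if the value is at most $1/(2r^3)$.*

*Proof.* **Tests.** Coordinates come in disjoint groups of size $K$. A *test* $(G_0;G_1,\dots,G_j)$ consists of distinct groups, a center and $j\in\{1,r\}$ leaves. Its examples are the vectors visited by the following walk. Start at $\mathbf 1_{G_0}$. Switch on the leaf coordinates one at a time, cycling through the leaves. Then switch off the coordinates of $G_0$ one at a time. Tests have two properties.

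(a) Let $w$ be $\pm1$-valued and constant on each group. Suppose all leaves agree with the center, except possibly one when $j=r$. Then every example has margin at least $1-2/r$. Indeed, if the exceptional leaf has $i\ge1$ coordinates switched on in the first phase, the example has at least $K+r(i-1)\ge ri$ ones. In the second phase that leaf accounts for $K$ of at least $rK$ ones.

(b) If $w$ has entries in $[-1,1]$ and margin at least $\gamma_0$ on every example, then some leaf $G_i$ has $\operatorname{sign}w(G_i)=\operatorname{sign}w(G_0)$. Indeed, $|w\cdot x|\ge\gamma_0K\ge1$ throughout the walk, and each step changes $w\cdot x$ by at most 1. So $w(G_0)$ and $\sum_{i\ge1}w(G_i)$ are nonzero and have the same sign.

**Construction.** Groups have names $[z,A]$, where $z\in U\cup V$ and $A\subseteq\Sigma$. We identify every $[z,\Sigma]$ with $S^+$ and every $[z,\emptyset]$ with $S^-$. Other groups are created only if they occur in a test.

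A *chain* is a sequence of partitions of $\Sigma$ that splits one cell in two at each step and ends with singletons. For an edge $e=(u,v)$, fix a chain for $v$ starting at $\{\Sigma\}$, and a chain for $u$ starting at the nonempty fibers of $\pi_e$. The edge receives three kinds of tests.

- *Pruning.* For $z\in\{u,v\}$, each partition in its chain, and each $r$ distinct cells $C_1,\dots,C_r$ with union $A$, include $([z,A];[z,A\setminus C_1],\dots,[z,A\setminus C_r])$.
- *Projection.* For each $B\subseteq\Sigma$ with $|B|<r$, include $([v,B];[u,\pi_e^{-1}(B)])$, unless the two groups coincide.
- *Packing.* For each $r$ pairwise disjoint nonempty sets $A_1,\dots,A_r$, all of size less than $r$, include $([u,\emptyset];[u,A_1],\dots,[u,A_r])$.

An edge uses $|\Sigma|^{O(r)}$ groups and at most $M=K|\Sigma|^{O(r^2)}$ examples. The gadget chooses a uniform edge and then a uniform example of that edge.

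**Openness.** If $\ell$ satisfies every edge, give $[z,A]$ the value $1$ when $\ell(z)\in A$ and $-1$ otherwise. The two groups in a projection test agree. In the other tests, disjointness allows at most one leaf to differ from the center. Property (a) applies.

**Closedness.** Suppose $w\in W(\gamma_0,1/(2M))$ gives the terminals different signs. Call a group *live* if its sum has the sign of $w(S^+)$, so that $S^-$ is not live. Call an edge *good* if all its examples have margin at least $\gamma_0$. At least half of the edges are good.

Consider a chain of a good edge, and a live group $[z,A]$ in which $A$ is a union of fewer than $r$ cells of the current partition. After the next split, $A$ is a union of at most $r$ cells. If there are exactly $r$, the pruning test and (b) let us remove one cell and keep a live group. At the end of the chain we obtain a live $[z,A']$ with $A'\subseteq A$ and $|A'|<r$. The set $A'$ is nonempty because $S^-$ is not live.

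For each $v$ on a good edge, apply this procedure once to $[v,\Sigma]$, obtaining a live $[v,B_v]$ with $1\le|B_v|<r$. For each good edge $e=(u,v)$, the projection test shows that $[u,\pi_e^{-1}(B_v)]$ is live. Applying the procedure again gives a live $[u,A_e]$ with

$$A_e\subseteq\pi_e^{-1}(B_v),\qquad 1\le|A_e|<r.$$

For each $u$, choose a maximal pairwise disjoint family among the sets $A_e$ of its good edges. By the packing test and (b), the family has fewer than $r$ members. Its union $L_u$ has fewer than $r^2$ elements and meets every such $A_e$.

Choose $\ell(u)\in L_u$ and $\ell(v)\in B_v$ uniformly and independently. Each good edge is satisfied with probability greater than $r^{-3}$. Hence the value exceeds $1/(2r^3)$. □

Together the two lemmas give our main result.

**Theorem 2.** *Assume NP ⊄ P/poly. For all constants $0<\gamma_0\le\gamma<1$ and $\alpha,\beta\in(0,1/2)$, there is a constant $\eta>0$ with the following property. No polynomial time learner using at most $d^{1-\beta}$ labels has expected error at most $1/2-\alpha$ for all distributions $D$ on $\{0,1\}^d$ and targets $w^*\in\{-1,1\}^d$ satisfying*

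$$\gamma_{\infty,1}(D,w^*)\ge\gamma\qquad\text{and}\qquad\mathcal N(\alpha,W(\gamma_0,\eta),D)\le4.$$

*Proof.* Take a constant $r\ge4$ with $2/r\le1-\gamma$. Apply Theorem 1 with $\zeta=1/(2r^3)$, then Lemma 2, then Lemma 1 with $\delta=0$. The alphabet size and $M$ are constants, so $\eta=\alpha^2/(16M)$ is a constant. All of $s,t,N$ are polynomial in $n$, so the learner would give polynomial size circuits for satisfiability. □

Because $\eta$ is constant, the small covering number does not depend on examples too rare to be sampled. Because $\gamma_0$ is arbitrary, it does not help the learner to compete against a class with a much smaller margin.

Balcan and Berlind define their class $W_1$ using a target of *maximum* margin. Our target can be made one if signed examples and zero weights are allowed. On $r$ fresh coordinates, add the two examples $(1,\dots,1,1,1)$ and $(1,\dots,1,-1,-1)$, using part of the mass reserved for gadgets. No weight vector has margin above $1-2/r$ on both, and the weights $(1,\dots,1,0,0)$ attain this value. The lower bound therefore applies to $W_1$ itself.

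### 3.1 Margins Tending to One

We now let $r$ grow with $n$ and set the tolerance to zero.

**Theorem 3.** *Fix $\gamma_0\in(0,1)$ and $\alpha,\beta\in(0,1/2)$. The conclusion of Theorem 2 holds with $\eta=0$ in both of the following cases.*

1. *NP ⊄ P/poly, and $\gamma=1-(\log d)^{-c}$ for a suitable absolute constant $c>0$.*
2. *NP does not have circuits of size $2^{(\log n)^{O(1)}}$, and $\gamma=1-C\log\log d/\log d$ for a suitable $C=C(\beta)$. Here the learner may run in quasi-polynomial time.*

*Proof.* Again take $\zeta=1/(2r^3)$, and use Lemma 1 with $\eta_0=\delta=0$.

For part 1, the second reduction in Theorem 1 has $|\Sigma|\le2^{r^b}$ and running time $n^{O(1)}2^{r^b}$, for an absolute constant $b$. Let $r=\lfloor(\log n)^{1/(b+2)}\rfloor$. Then $M,s,t,N$ and $d$ are polynomial in $n$. For any fixed $c<1/(b+2)$ and large $n$, we have $2/r\le(\log d)^{-c}$.

For part 2, use the first reduction with $r=\lceil\log n\rceil$. We may take $n\le s\le2^{O(r\log r)}$. Hence $\log d=O_\beta(r\log r)$, which gives $2/r=O_\beta(\log\log d/\log d)$. The table of $D$ has size $2^{O_\beta(r^2\log r)}$, so a quasi-polynomial time learner yields circuits of size quasi-polynomial in $n$. □

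## 4 THE CASE OF LINEAR TOLERANCE

The tolerance in Theorem 2 is exponentially small in $1/(1-\gamma)$. Under the Unique Games Conjecture we can make it linear in $1-\gamma$. The idea is to connect the terminals by a random path of examples. Unless $w$ encodes a good assignment, $w\cdot x$ changes gradually along the path, and so must spend some time near zero.

We identify functions on $\{-1,1\}^R$ with their multilinear extensions, and use the following form of hypercontractivity (O'Donnell, 2014, Chapter 10).

**Theorem 4** (Hypercontractivity)**.** *Let $a\in\{-1,1\}^R$ have independent coordinates of mean $\mu$, where $|\mu|\le1-\sigma$. Put $T_\rho h(a)=h(\rho a+(1-\rho)\mu\mathbf 1)$. For all $\sigma,\rho\in(0,1)$ there is $\kappa\in(0,1]$, depending only on $\sigma$ and $\rho$, such that $\|T_\rho h\|_{2+\kappa}\le\|h\|_2$ for every $h$.*

**Lemma 3.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\epsilon\in(0,1/4)$ and $\gamma_0\in(0,1)$, and let $\zeta$ be small enough in terms of these. From a Label Cover instance with bijections on a constant alphabet $[R]$, one can build a gadget in polynomial time. It is $(1-4\epsilon,\zeta/\epsilon)$-open if the value is at least $1-\zeta$, and $(\gamma_0,c\epsilon\gamma_0^2)$-closed if the value is at most $\zeta$.*

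*Proof.* **Construction.** Each terminal is a single coordinate. The other coordinates are the pairs $(v,b)\in V\times\{-1,1\}^R$. For $u\in U$ and $a\in\{-1,1\}^R$, let $x_{u,a}$ be the probability vector of the following random coordinate $(v,b)$. Choose a uniform edge $e=(u,v)$ at $u$ and a uniform $\theta\in[-\epsilon,\epsilon]$. Then choose the entries of $b$ independently, with

$$\mathbb E\,b_{\pi_e(i)}=(1-2\epsilon)a_i+\theta.$$

The gadget first draws $u$ as the endpoint of a uniform edge. With probability $1/2$, it draws $\mu$ uniformly from $[-1,1]$, draws $a$ with independent coordinates of mean $\mu$, and returns $x_{u,a}$. Otherwise it returns a uniform point of the two paths

$$(1-i/J)\,\mathbf 1_{S^\pm}+(i/J)\,x_{u,\pm\mathbf 1},\qquad0\le i\le J=\lceil2/\gamma_0\rceil.$$

All examples have unit $L_1$ norm, and all entries and probabilities are rational.

**Openness.** Given an assignment $\ell$ of value at least $1-\zeta$, set $w_{v,b}=b_{\ell(v)}$ and $w(S^\pm)=\pm1$. With probability at least $1-\zeta/\epsilon$ over $u$, at most an $\epsilon$ fraction of the edges at $u$ are violated. For such $u$ and every $a$,

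$$a_{\ell(u)}\,(w\cdot x_{u,a})\ge(1-2\epsilon)^2\ge1-4\epsilon.$$

The path examples have margin at least $1-2\epsilon$ for every $u$.

**Smoothness.** Now let $w$ have arbitrary entries in $[-1,1]$, and let $G_v(b)=w_{v,b}$. Define

$$F_v(a)=\mathbb E_\theta\,G_v((1-2\epsilon)a+\theta\mathbf 1),\qquad F_u(a)=\mathbb E_{e=(u,v)}F_v(a^e),$$

where $a^e_{\pi_e(i)}=a_i$. Then $F_u(a)=w\cdot x_{u,a}$.

If $b$ has independent coordinates with mean vector $y$, the functions $(b_i-y_i)/\sqrt{1-y_i^2}$ are orthonormal. Their inner products with $G_v$ are $\sqrt{1-y_i^2}\,\partial_iG_v(y)$. Bessel's inequality gives

$$\sum_i(\partial_iG_v(y))^2\le2/\epsilon\qquad\text{whenever }\|y\|_\infty\le1-\epsilon/2.\tag{1}$$

Also, $\sum_i\partial_iF_v(a)$ is $1-2\epsilon$ times the average over $\theta$ of the $\theta$-derivative of a function bounded by 1. Consequently, at every $a\in\{-1,1\}^R$,

$$|\partial_iF_u|\le1,\qquad\sum_i(\partial_iF_u)^2\le\frac2\epsilon,\qquad\Big|\sum_i\partial_iF_u\Big|\le\frac1\epsilon.\tag{2}$$

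**Crossing zero.** Put $\eta_0=c\epsilon\gamma_0^2$, and suppose $w\in W(\gamma_0,\eta_0)$ gives the terminals different signs. Except with probability $4(J+1)\eta_0$ over $u$, all points of both paths have margin at least $\gamma_0$. Consecutive values of $w\cdot x$ on a path differ by at most $\gamma_0$, so the sign is then constant along each path. After negating $w$ if necessary, we may assume $w(S^+)>0>w(S^-)$.

Choose a smooth $\psi:\mathbb R\to[-1,1]$ that equals $\operatorname{sign}(z)$ for $|z|\ge\gamma_0$ and has $|\psi^{(j)}|=O(\gamma_0^{-j})$ for $j\le3$. For small $c$,

$$\mathbb E_u[\psi(F_u(\mathbf 1))-\psi(F_u(-\mathbf 1))]\ge2-16(J+1)\eta_0\ge1.\tag{3}$$

Let $h_u=\psi\circ F_u$ on $\{-1,1\}^R$. Flipping $a_i$ changes $F_u$ by $-2a_i\partial_iF_u$, so Taylor's theorem gives

$$\partial_ih_u=\psi'(F_u)\,\partial_iF_u-a_i\psi''(F_u)(\partial_iF_u)^2+O(\gamma_0^{-3}|\partial_iF_u|^3).$$

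By multilinearity, $\frac{d}{d\mu}\mathbb E_ah_u=\sum_i\mathbb E_a\partial_ih_u$. The derivatives of $\psi$ vanish unless $|F_u|<\gamma_0$, an event of probability at most $2\eta_0$ over $u,\mu,a$. Integrating over $\mu\in[-1,1]$ and using (2) and (3),

$$1\le O\Big(\frac{\eta_0}{\epsilon\gamma_0^2}\Big)+O(\gamma_0^{-3})\,\mathbb E_{u,\mu,a}\sum_i|\partial_iF_u|^3.$$

For small $c$, the last expectation is therefore at least some $2\xi$ with $\xi=\Omega(\gamma_0^3)$. By (2), the values of $\mu$ with $|\mu|>1-\sigma$ contribute at most $\xi$ when $\sigma=\epsilon\xi/2$. We can thus fix $\mu$ with $|\mu|\le1-\sigma$ and

$$\mathbb E_{u,a}\sum_i|\partial_iF_u|^3\ge\xi.\tag{4}$$

**Decoding.** Let $\rho=1-\epsilon/4$. For $z\in U\cup V$, define

$$H_z(a)=F_z\big((a-(1-\rho)\mu\mathbf 1)/\rho\big),\qquad I_{z,i}=\mathbb E_a(\partial_iH_z)^2.$$

On the cube, $H_z$ evaluates the functions $G_v$ at points whose $L_\infty$ norm is at most $(1-2\epsilon)(2-\rho)/\rho+\epsilon\le1-\epsilon/2$. Since $(1-2\epsilon)/\rho\le1$, inequality (1) gives $\sum_iI_{z,i}\le2/\epsilon$.

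We have $\partial_iF_u=\rho\,T_\rho\partial_iH_u$. By (2) and Theorem 4,

$$\mathbb E_a|\partial_iF_u|^3\le\mathbb E_a|\partial_iF_u|^{2+\kappa}\le I_{u,i}^{1+\kappa/2}.$$

Combining this with (4) and Hölder's inequality yields

$$\xi\le\Big(\mathbb E_u\sum_iI_{u,i}^2\Big)^{\kappa/2}(2/\epsilon)^{1-\kappa/2}.$$

Assign symbols to the vertices independently, giving $z$ the symbol $i$ with probability at least $\epsilon I_{z,i}/2$. Jensen's inequality gives $I_{u,i}\le\mathbb E_{e=(u,v)}I_{v,\pi_e(i)}$. The expected fraction of satisfied edges is therefore at least $(\epsilon/2)^2\,\mathbb E_u\sum_iI_{u,i}^2$. This is bounded below by a positive number depending only on $\epsilon$ and $\gamma_0$, and we choose $\zeta$ below that number. □

**Theorem 5.** *Assume the Unique Games Conjecture and NP ⊄ P/poly. There is an absolute constant $c>0$ such that the following holds for all constants $0<\gamma_0\le\gamma<1$, $\alpha,\beta\in(0,1/2)$ and $\delta>0$. No polynomial time learner using at most $d^{1-\beta}$ labels has expected error at most $1/2-\alpha$ for all distributions $D$ on nonnegative vectors and targets $w^*\in\{-1,1\}^d$ satisfying*

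$$w^*\in W(\gamma,\delta)\qquad\text{and}\qquad\mathcal N\big(\alpha,\,W(\gamma_0,\ c\alpha^2\gamma_0^2(1-\gamma)),\,D\big)\le4.$$

*Proof.* Choose a rational $\epsilon$ between $(1-\gamma)/8$ and $(1-\gamma)/4$. Lemma 3 gives closedness with $\eta_0=8c\gamma_0^2(1-\gamma)$, for a suitable $c$. Take $\zeta$ small enough that also $\zeta/\epsilon\le\min\{\delta,\alpha^2\eta_0/8\}$, and apply Lemma 1. □

Unlike in Theorem 2, the target here may violate its margin on a set of arbitrarily small constant probability.

## 5 AN EFFICIENT LEARNER

We now show that tolerance of order $\sqrt\epsilon$ removes the obstruction. Assume the target has average margin at least $1-\epsilon$, where $\epsilon>0$, and let $\alpha\in(0,1)$ be the desired error.

Normalize the examples so that $\|x\|_1=1$. Put $\lambda_j=\mathbb E|x_j|$, discard coordinates with $\lambda_j=0$, and let $\Lambda=\operatorname{diag}(\lambda)$. In this section, norms and projections of weight vectors refer to the inner product $\langle f,g\rangle=\sum_j\lambda_jf_jg_j$. We write $\lambda(w\ne v)$ for the total weight of the coordinates on which $w$ and $v$ differ. Define

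$$\mathcal S=\{M\succeq0:\ M_{jj}=1\text{ for all }j,\ \ \mathbb E\,x^\top Mx\ge1-3\epsilon\}.$$

For $M\in\mathcal S$, the matrix $\tilde M=\Lambda^{1/2}M\Lambda^{1/2}$ has trace one. Let $\tau_k$ be the maximum, over $M\in\mathcal S$, of the sum of all but the $k$ largest eigenvalues of $\tilde M$. By the minimax theorem,

$$\tau_k=\min_{0\preceq P\preceq I,\ \operatorname{tr}P=k}\ \max_{M\in\mathcal S}\ \operatorname{tr}\big((I-P)\tilde M\big).\tag{5}$$

Dualizing the inner maximum makes (5) a semidefinite program. We describe exact solutions, since an additive error that is a small multiple of $\alpha$ affects only the constants.

The learner finds the least $k$ with $\tau_k\le\tau:=\alpha/12$, together with an optimal $P$. Let $L$ be the image under $\Lambda^{-1/2}$ of the span of the eigenvectors of $P$ with eigenvalue at least $1/2$. Then $\dim L\le2k$. Let $(\phi_i)$ be an orthonormal basis of $L$. The learner draws $m=\lceil12k/\alpha\rceil$ labeled examples $(x^t,y^t)$ and outputs

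$$\hat w=\operatorname{sign}\hat f,\qquad\hat f=\sum_i\Big(\frac1m\sum_{t=1}^my^t\,\phi_i\cdot x^t\Big)\phi_i.$$

We first bound its error.

**Proposition 1.** *If $\epsilon\le\alpha/9$, the expected error of $\hat w$ is at most $\alpha$.*

*Proof.* Let $f_j=\mathbb E[yx_j]/\lambda_j\in[-1,1]$ and $v=\operatorname{sign}f$. Then $\langle v,f\rangle\ge\langle w^*,f\rangle\ge1-\epsilon$. It follows that $\|f-v\|^2\le\epsilon$, and that $vv^\top\in\mathcal S$ because $\mathbb E(v\cdot x)^2\ge\langle v,f\rangle^2$. By (5), the squared distance from $v$ to $L$ is at most $2\tau$.

The mean of $\hat f$ is the projection of $f$ onto $L$. Each coefficient has variance at most $1/m$, since $\mathbb E(\phi_i\cdot x)^2\le\|\phi_i\|^2=1$ by Jensen's inequality. Hence

$$\mathbb E\,\lambda(\hat w\ne v)\le\mathbb E\|\hat f-v\|^2\le2\tau+\epsilon+2k/m.$$

The error of $\hat w$ is at most $\mathbb E_x[1-y\,\hat w\cdot x]\le\epsilon+2\lambda(\hat w\ne v)$. Its expectation is at most $3\epsilon+4\tau+4k/m\le\alpha$. □

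Next we show that a large $k$ forces a large covering number.

**Proposition 2.** *There are absolute constants $c,C>0$ such that, if $\epsilon\le c\alpha^4$, then*

$$k\le C\alpha^{-2}\big(1+\ln\mathcal N(c\alpha,\,W(1/2,C\sqrt\epsilon/\alpha),\,D)\big).$$

*Proof.* Take $M\in\mathcal S$ attaining $\tau_{k-1}>\tau$, and let $g$ be a centered Gaussian vector with covariance $M$. Write $\Delta(w)=1-\mathbb E|w\cdot x|$. For a sign vector $w$,

$$\Delta(w)\le1-\mathbb E(w\cdot x)^2=\mathbb E\sum_{j,l}|x_jx_l|\,\big(1-\operatorname{sign}(x_jx_l)w_jw_l\big).$$

Two standard Gaussians with correlation $\rho$ have different signs with probability $\arccos(\rho)/\pi\le\sqrt{(1-\rho)/2}$. Jensen's inequality then gives $\mathbb E\,\Delta(\operatorname{sign}g)\le\sqrt{6\epsilon}$.

Split $g=a+b$ into its top $k-1$ principal components and the independent remainder. The covariance operator of $b$ has norm at most $1/k$. The variances $s_j^2=\operatorname{Var}b_j\le1$ satisfy $\sum_j\lambda_js_j^2>\tau$. Define

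$$\Phi(a)=\sum_j\lambda_j\,\mathbb E_b\min\{1,(b_j-|a_j|)_+\}.$$

We have $\Pr[|a_j|\le s_j]\ge0.68s_j$ and $\Pr[b_j\ge2s_j]\ge0.02$, so $\mathbb E\Phi\ge\tau/100$. Since $\Phi\le1$, the event $\Phi(a)\ge\tau/200$ has probability at least $\tau/200$. By Markov's inequality we can fix $a$ in this event with

$$\mathbb E_b\,\Delta(\operatorname{sign}(a+b))\le B:=400\sqrt{6\epsilon}/\tau.$$

Let $Z$ be the set of sign vectors with $\Delta\le2B$. Then $Z\subseteq W(1/2,4B)$, and $\operatorname{sign}(a+b)\in Z$ with probability at least $1/2$.

For any fixed sign vector $z$,

$$\lambda(\operatorname{sign}(a+b)\ne z)\ge\sum_j\lambda_j\min\{1,(-z_j(a_j+b_j))_+\}.$$

The right side is 1-Lipschitz in $b$, and its mean is at least $\Phi(a)$ by the symmetry of $b_j$. By Gaussian concentration, it is at most $\tau/400$ with probability at most $e^{-k(\tau/400)^2/2}$. A maximal subset of $Z$ with pairwise disagreement weight above $\tau/400$ therefore has at least $\frac12e^{k(\tau/400)^2/2}$ elements.

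Finally, draw $x\sim D$ and then $j$ with probability $|x_j|$. A sign vector $w$ has $w_j\operatorname{sign}(x_j)\ne\operatorname{sign}(w\cdot x)$ with probability $\Delta(w)/2$. Thus $d_D(w,z)\ge\lambda(w\ne z)-2B$ on $Z$. For small $c$ we have $2B\le\tau/800$, so the chosen vectors are more than $\tau/800$ apart in $d_D$. No ball of radius $c\alpha\le\tau/1600$ contains two of them. □

The two propositions give the following guarantee.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for fixed $\alpha\in(0,1)$ and $0<\epsilon\le c\alpha^4$, a polynomial time learner given $D$ learns every target of average margin at least $1-\epsilon$ to expected error $\alpha$. The number of random labeled examples it uses is at most*

$$C\alpha^{-3}\big(1+\ln\mathcal N(c\alpha,\,W(1/2,C\sqrt\epsilon/\alpha),\,D)\big).$$

This learner computes its sample size from $D$ alone. For such learners, the square root is optimal by a result of Raghavendra et al. (2012). They show that under the Small-Set Expansion Hypothesis, for every integer $k$, all small $\epsilon>0$ and all $\xi>0$, it is NP-hard to distinguish two kinds of weighted graphs:

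- those that split into $k$ parts of equal volume by cutting at most an $\epsilon$ fraction of the edge weight;
- those in which every set of volume $\mu\le1/2$ has at least a $c_0\mu\sqrt\epsilon-\xi$ fraction of the edge weight on its boundary.

Here $c_0>0$ is an absolute constant.

**Proposition 3.** *Assume the Small-Set Expansion Hypothesis and P ≠ NP. Fix $\alpha\in(0,1)$ and a small $\epsilon>0$, and put $\eta=c_0\alpha\sqrt\epsilon/10$. No deterministic polynomial time algorithm computes from $D$ a sample size that is bounded by a function of $\mathcal N(\alpha,W(1/2,\eta),D)$ and suffices to learn every target of average margin at least $1-\epsilon$ to expected error $1/8$.*

*Proof.* Given a graph, let $D$ draw a random oriented edge $(u,v)$ and return $e_u$ or $e_u+e_v$ with equal probability. Take $\xi=\eta$.

In the first case, every assignment of signs to the parts has average margin at least $1-\epsilon$. The labels of $m$ examples involve at most $2m$ parts. For a random assignment, the expected error is therefore at least $(1-2m/k)/4$, so the sample size must be at least $k/4$.

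In the second case, let $w\in W(1/2,\eta)$. An edge whose endpoints have different signs either violates the margin or has an endpoint that does. Such edges have weight at most $4\eta$, so the less common sign has volume at most $5\eta/(c_0\sqrt\epsilon)=\alpha/2$. Hence $\pm\mathbf 1$ form an $\alpha$-cover, and the sample size is bounded independently of $k$. For large $k$, it distinguishes the two cases. □

## 6 DISCUSSION

Our lower bounds are worst-case statements. They do not conflict with the example or the experiments of Balcan and Berlind. They show that, unless NP ⊆ P/poly, the covering number argument cannot become a general guarantee for efficient learners at any constant margin below one. Among finite $p$, this happens only at $p=1$, since for larger $p$ a constant margin already gives efficient learning from a constant number of labels.

Two gaps remain. For learners that need not compute their own sample size, we locate the necessary tolerance only between orders $\epsilon$ and $\sqrt\epsilon$. At zero tolerance, we have not determined whether hardness extends to margins closer to one than $1-O(\log\log d/\log d)$.
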